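\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ox}{\bar{x}}
\newcommand{\os}{\bar{s}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\lm}{\lambda}
\newcommand{\al}{\alpha}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator*{\argmax}{argmax}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}

\begin{center}
{\bf A SHORT PROOF OF THE GRAPHICAL DERIVATIVE FORMULA\\
IN SECOND-ORDER CONE PROGRAMMING}\\[2ex]
Claude. Autonomous unpublished manuscript
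\end{center}

{\small\noindent{\bf Abstract.}
Hang, Mordukhovich and Sarabi calculated the graphical derivative of the normal
cone mapping to a second-order cone constraint system under metric
subregularity alone. We give a short, self-contained proof of their theorem.
The point is that the difficult inclusion in the formula follows from the easy
one. Given a pair that satisfies the formula, projecting onto the constraint set
produces a tangent pair, and an identity for quadratic forms shows that the two
pairs coincide. The proof uses no conic duality, second-order tangent sets or
epi-convergence.\par}

\section{Introduction}

The feasible set of a {\em second-order cone program} has the form
\begin{equation}\label{CS}
\Gamma:=\big\{x\in\R^n\,\big|\,\Phi(x)\in\Q\big\},
\end{equation}
where $\Phi=(\Phi_0,\Phi_r)\colon\R^n\to\R\times\R^m$ and $\Q$ is the
{\em second-order (Lorentz) cone}
\begin{equation}\label{Qm}
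\Q:=\big\{s=(s_0,s_r)\in\R\times\R^m\,\big|\,\|s_r\|\le s_0\big\}.
\end{equation}
We assume that $\Phi$ is {\em twice differentiable} at the reference point
$\ox\in\Gamma$, meaning that $\nabla\Phi$ exists near $\ox$ and is
differentiable at $\ox$. This includes $\mathcal{C}^2$-smooth mappings.

The sensitivity of optimality conditions over $\Gamma$ is governed by the
{\em graphical derivative} of the normal cone mapping $N_\Gamma$, that is, by
the tangent cone to $\gph N_\Gamma$. The main theorem of Hang, Mordukhovich and
Sarabi \cite[Theorem~5.1]{hms} expresses this cone through the data of
\eqref{CS} under the {\em metric subregularity constraint qualification}
(MSCQ), with no nondegeneracy assumption. Our purpose is to prove that theorem
by elementary means.

A Taylor expansion shows that every tangent pair satisfies the formula. The
difficulty is to show that a pair $(v,v^*)$ satisfying the formula is tangent.
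The proofs in \cite{hms,gm19,mms} rely for this on second-order corrections of
the ray $\ox+tv$, which they obtain from duality in conic linear programming. We
argue indirectly instead. For small $\al>0$, projection onto $\Gamma$ yields
{\em some} tangent pair $(w,w^*)$ with
\[
w+\al w^*=v+\al v^*.
\]
Being tangent, this pair satisfies the formula as well. A short computation then
forces $(w,w^*)=(v,v^*)$.

Section~2 fixes the definitions and proves the multiplier rule that we need.
Section~3 carries out the argument at the vertex of an arbitrary closed convex
cone. In Section~4 we deduce the theorem of \cite{hms} at every point of $\Q$
and compare the proof with earlier ones. Section~5 comments on the scope of the
method.

The notation follows \cite{hms,rw}. We write $\B$ for the closed unit ball, $A^*$
for the transpose of a matrix $A$, and
$C^*:=\{\lm\,|\,\la\lm,y\ra\le 0\text{ for all }y\in C\}$ for the polar of a
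cone $C$. For $s=(s_0,s_r)$ we put $\widehat s:=(-s_0,s_r)$, and likewise
$\widehat\Phi:=(-\Phi_0,\Phi_r)$.

\section{Preliminaries from Variational Analysis}

The {\em tangent cone} $T_\Omega(x)$ to a set $\Omega$ at $x\in\Omega$ consists
of the limits of sequences $v_k$ such that $x+t_kv_k\in\Omega$ for some
$t_k\downarrow 0$. Let $\Omega$ be closed, and let $\Pi_\Omega(p)$ be the set of
its points nearest to $p$. A vector $x^*$ is a {\em proximal normal} to $\Omega$
at $x$ if $x\in\Pi_\Omega(x+\al x^*)$ for some $\al>0$. The {\em limiting normal
cone} $N_\Omega(x)$ consists of the limits of proximal normals at points
$x_k\to x$; it is empty if $x\notin\Omega$. For convex sets it is the normal
cone of convex analysis. In particular, a closed convex cone $C$ satisfies
\begin{equation}\label{ncone}
N_C(y)=C^*\cap\{y\}^\perp\quad\text{for all }y\in C.
\end{equation}

Since $\Phi$ is continuous near $\ox$, replacing $\Gamma$ by its closure changes
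neither the set near $\ox$ nor its distance function. We therefore take $\Gamma$
to be closed. For $\ox^*\in N_\Gamma(\ox)$, the {\em graphical derivative} of
$N_\Gamma$ and the {\em critical cone} are
\[
DN_\Gamma(\ox,\ox^*)(v):=\big\{v^*\,\big|\,(v,v^*)\in T_{\gph N_\Gamma}(\ox,\ox^*)\big\},
\qquad K(\ox,\ox^*):=T_\Gamma(\ox)\cap\{\ox^*\}^\perp .
\]

Let $U$ be an open neighborhood of $\ox$, let $G\colon U\to\R^l$ be
differentiable, and let $C\subset\R^l$ be a closed convex cone. We say that
$(G,C)$ {\em represents $\Gamma$ on $U$ with modulus $\kappa>0$} if
\begin{equation}\label{rep}
\Gamma\cap U=G^{-1}(C)\quad\text{and}\quad
\dist(x;\Gamma)\le\kappa\dist\big(G(x);C\big)\quad\text{for all }x\in U.
\end{equation}
System \eqref{CS} satisfies {\em MSCQ at $\ox$ with modulus $\kappa$} if
\eqref{rep} holds for $(G,C)=(\Phi,\Q)$ and some $U$.

The next fact is well known; see, e.g., \cite[Lemma~2.1]{gm17}. We include its
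proof.

\begin{Lemma}[\bf bounded multipliers]\label{mult}
Assume \eqref{rep}, and let $x^*$ be a proximal normal to $\Gamma$ at
$x\in\Gamma\cap U$. Then there is $\lm\in C^*$ such that
\[
\nabla G(x)^*\lm=x^*,\qquad\la\lm,G(x)\ra=0,\qquad\|\lm\|\le\kappa\|x^*\|.
\]
\end{Lemma}

\begin{proof}
If $x^*=0$, take $\lm=0$. Otherwise we may scale so that $\|x^*\|=1$. Choose
$\al>0$ with $\dist(x+\al x^*;\Gamma)=\al$, and consider the convex function
$\varphi(u):=\kappa\dist(G(x)+\nabla G(x)u;C)$, which vanishes at $0$. The
triangle inequality and \eqref{rep} give, as $u\to 0$,
\[
\la x^*,u\ra+o(\|u\|)=\al-\|\al x^*-u\|\le\dist(x+u;\Gamma)\le\varphi(u)+o(\|u\|).
\]
Since $\varphi(tu)\le t\varphi(u)$ for $t\in(0,1)$, it follows that
$x^*\in\partial\varphi(0)$. We now use two rules of convex analysis. A finite
convex function $f$ and a matrix $A$ satisfy
$\partial(f\circ A)(u)=A^*\partial f(Au)$ \cite[Theorem~23.9]{r70}, and the
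subdifferential of $\dist(\cdot;C)$ at $y\in C$ is $N_C(y)\cap\B$
\cite[Example~8.53]{rw}. Hence
$x^*\in\nabla G(x)^*\big[N_C(G(x))\cap\kappa\B\big]$, which by \eqref{ncone} is
the assertion.
\end{proof}

\section{Constraint Systems at the Vertex of a Convex Cone}

Throughout this section $(G,C)$ represents $\Gamma$ on $U$ with modulus
$\kappa$, the mapping $G$ is twice differentiable at $\ox$, and $G(\ox)=0$. Fix
$\ox^*\in N_\Gamma(\ox)$ and put
\begin{gather*}
A:=\nabla G(\ox),\qquad H_\lm:=\nabla^2\la\lm,G\ra(\ox),\qquad K:=K(\ox,\ox^*),\\
M:=\big\{\lm\in C^*\,\big|\,A^*\lm=\ox^*\big\},\qquad
M(v):=\argmax_{\lm\in M}\,\la v,H_\lm v\ra .
\end{gather*}
The matrices $H_\lm$ are symmetric and depend linearly on $\lm$. Moreover,
\begin{equation}\label{crit}
K=\big\{u\,\big|\,Au\in C,\ \la\ox^*,u\ra=0\big\}.
\end{equation}
Indeed, if $\ox+t_ku_k\in\Gamma$ with $t_k\downarrow 0$ and $u_k\to u$, then
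$Au=\lim G(\ox+t_ku_k)/t_k\in C$. Conversely, $Au\in C$ implies
$\dist(\ox+tu;\Gamma)\le\kappa\|G(\ox+tu)-tAu\|=o(t)$ as $t\downarrow0$, and so
$u\in T_\Gamma(\ox)$. In particular, $K$ is a closed convex cone.

\begin{Theorem}[\bf tangents to the normal cone graph at a vertex]\label{vertex}
A pair $(v,v^*)$ belongs to $T_{\gph N_\Gamma}(\ox,\ox^*)$ if and only if
\begin{equation}\label{form}
v\in K\quad\text{and}\quad v^*-H_\lm v\in N_K(v)\quad\text{for some }\lm\in M(v).
\end{equation}
In this case $\lm$ can be chosen with $\|\lm\|\le\kappa\|\ox^*\|$.
\end{Theorem}

\begin{proof}
The first step is the argument used in \cite{hms} for the easy inclusion. The
other two steps derive the converse from it.

\medskip
{\bf Step~1:} {\em Every tangent pair $(v,v^*)$ satisfies \eqref{form} with
$\|\lm\|\le\kappa\|\ox^*\|$.}
Take $t_k\downarrow 0$ and $(v_k,v_k^*)\to(v,v^*)$ such that
\[
(x_k,x_k^*):=(\ox+t_kv_k,\ \ox^*+t_kv_k^*)\in\gph N_\Gamma .
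\]
After moving $(x_k,x_k^*)$ by at most $t_k^2$, we may assume that $x_k^*$ is a
proximal normal at $x_k$. Let $\lm_k$ be the multiplier given by
Lemma~\ref{mult}. Along a subsequence, $\lm_k\to\lm\in C^*$ with
$\|\lm\|\le\kappa\|\ox^*\|$. From
$x_k^*=\nabla G(x_k)^*\lm_k=A^*\lm_k+t_kH_{\lm_k}v_k+o(t_k)$ we get
\[
\eta_k:=\frac{A^*\lm_k-\ox^*}{t_k}\ \longrightarrow\ \eta:=v^*-H_\lm v,
\]
and in particular $\lm\in M$. We have $v\in K$, because $v\in T_\Gamma(\ox)$ and
\[
\la\ox^*,v\ra=\la\lm,Av\ra=\lim_{k\to\infty}\la\lm_k,G(x_k)\ra/t_k=0.
\]
We also have $\eta\in K^*$, because \eqref{crit} gives
$t_k\la\eta_k,u\ra=\la\lm_k,Au\ra\le 0$ for all $u\in K$. Thus
$\la\eta,v\ra\le 0$.

Now let $\mu\in M$. Since $\la\mu,G(x_k)\ra\le 0=\la\lm_k,G(x_k)\ra$ and
$A^*(\lm_k-\mu)=t_k\eta_k$, the second-order expansion of $G$ yields
\[
0\le\frac{\la\lm_k-\mu,G(x_k)\ra}{t_k^2}\ \longrightarrow\
\la\eta,v\ra+\tfrac12\big\la v,(H_\lm-H_\mu)v\big\ra .
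\]
The choice $\mu=\lm$ gives $\la\eta,v\ra=0$, so $\eta\in N_K(v)$ by
\eqref{ncone}. The inequality for arbitrary $\mu\in M$ then says that
$\lm\in M(v)$.

\medskip
For the converse, let $(v,v^*)$ satisfy \eqref{form} with some $\lm\in M(v)$, of
any norm. Choose $\rho>0$ so large that
\begin{gather}
\|H_\lm\|\le\rho,\quad\text{and}\quad\|H_\mu\|\le\rho\ \text{ whenever }\
\|\mu\|\le\kappa\|\ox^*\|,\label{rho1}\\
\la\ox^*,x-\ox\ra\le\rho\|x-\ox\|^2\quad\text{for all }x\in\Gamma.\label{rho2}
\end{gather}
To see that \eqref{rho2} can be achieved, note that
$0\ge\la\lm,G(x)\ra=\la\ox^*,x-\ox\ra+O(\|x-\ox\|^2)$ for $x\in\Gamma$ within
some distance $\delta>0$ of $\ox$. For the remaining $x$, any
$\rho\ge\|\ox^*\|/\delta$ works. Put
\[
\al:=\frac{1}{4\rho}\quad\text{and}\quad h:=v+\al v^*.
\]

{\bf Step~2:} {\em There is a tangent pair $(w,w^*)$ with $w+\al w^*=h$.}
Take any $t_k\downarrow 0$, and let $x_k=\ox+t_kw_k$ be a point of $\Gamma$
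nearest to $p_k:=\ox+\al\ox^*+t_kh$. Expanding
$\|x_k-p_k\|^2\le\|\ox-p_k\|^2$, dividing by $t_k^2$ and using \eqref{rho2}, we
obtain
\[
\|w_k\|^2\le\frac{2\al}{t_k}\la\ox^*,w_k\ra+2\la h,w_k\ra
\le\tfrac12\|w_k\|^2+2\|h\|\,\|w_k\|.
\]
Hence $\|w_k\|\le 4\|h\|$, and $w_k$ converges along a subsequence to some $w$.
The vector
\[
\frac{p_k-x_k}{\al}=\ox^*+t_k\,\frac{h-w_k}{\al}
\]
is a proximal normal at $x_k$. Therefore
$(w,w^*)\in T_{\gph N_\Gamma}(\ox,\ox^*)$ for $w^*:=(h-w)/\al$.

\medskip
{\bf Step~3:} {\em We have $(w,w^*)=(v,v^*)$.}
By Step~1, $w\in K$ and $w^*-H_\mu w\in N_K(w)$ for some $\mu\in M(w)$ with
$\|\mu\|\le\kappa\|\ox^*\|$. Put $d:=w-v$, so that $w^*-v^*=-4\rho d$. As $K$ is
convex, the normal cone inclusions at $v$ and $w$ give
\[
\la v^*-H_\lm v,d\ra\le 0\le\la w^*-H_\mu w,d\ra .
\]
Using these inequalities and then the symmetry of $H_\lm$ and $H_\mu$, we get
\begin{align*}
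-8\rho\|d\|^2&=2\la w^*-v^*,d\ra\ \ge\ 2\la H_\mu w-H_\lm v,d\ra\\
&=\big\la w,(H_\mu-H_\lm)w\big\ra+\big\la v,(H_\lm-H_\mu)v\big\ra
+\big\la d,(H_\lm+H_\mu)d\big\ra .
\end{align*}
The first two terms in the last line are nonnegative, since $\mu\in M(w)$ and
$\lm\in M(v)$. The third is at least $-2\rho\|d\|^2$ by \eqref{rho1}. Thus
$d=0$, and $(v,v^*)=(w,w^*)$ is tangent.
\end{proof}

\section{Graphical Derivative for Second-Order Cone Constraints}

We now return to system \eqref{CS}. For nonlinear programs, Gfrerer and Outrata
\cite{go16} computed $DN_\Gamma$ under MSCQ and a further condition, which Chieu
and Hien \cite{ch} removed. The theorem below is due to Hang, Mordukhovich and
Sarabi \cite[Theorem~5.1]{hms}. It was extended to $\mathcal{C}^2$-cone
reducible systems by Gfrerer and Mordukhovich \cite{gm19}, and to parabolically
regular systems by Mohammadi, Mordukhovich and Sarabi \cite{mms}. Their proofs
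are discussed in Remark~\ref{disc}.

As in \cite{hms}, define the {\em Lagrange multiplier set} and the
{\em curvature term} by
\begin{gather*}
\Lambda(\ox,\ox^*):=\big\{\lm\in N_\Q\big(\Phi(\ox)\big)\,\big|\,\nabla\Phi(\ox)^*\lm=\ox^*\big\},\\
\cH(\ox;\lm):=\begin{cases}
-\dfrac{\lm_0}{\Phi_0(\ox)}\nabla\widehat\Phi(\ox)^*\nabla\Phi(\ox)
&\text{if }\Phi(\ox)\in\bd(\Q)\setminus\{0\},\\[1ex]
0&\text{otherwise},
\end{cases}
\end{gather*}
and the set of {\em multipliers in the direction $v$} by
\[
\Lambda(\ox,\ox^*;v):=\argmax_{\lm\in\Lambda(\ox,\ox^*)}\,
\big\la v,\big(\nabla^2\la\lm,\Phi\ra(\ox)+\cH(\ox;\lm)\big)v\big\ra .
\]

\begin{Theorem}[\bf graphical derivative of the normal cone mapping]\label{main}
Let $(\ox,\ox^*)\in\gph N_\Gamma$, and suppose that \eqref{CS} satisfies MSCQ at
$\ox$ with modulus $\kappa$. Then $(v,v^*)\in T_{\gph N_\Gamma}(\ox,\ox^*)$ if
and only if
\begin{equation}\label{tan}
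v^*\in\big(\nabla^2\la\lm,\Phi\ra(\ox)+\cH(\ox;\lm)\big)v+N_{K(\ox,\ox^*)}(v)
\quad\text{for some }\lm\in\Lambda(\ox,\ox^*;v).
\end{equation}
Equivalently, for every $v\in\R^n$,
\[
DN_\Gamma(\ox,\ox^*)(v)=\big\{\big(\nabla^2\la\lm,\Phi\ra(\ox)+\cH(\ox;\lm)\big)v\,\big|\,
\lm\in\Lambda(\ox,\ox^*;v)\big\}+N_{K(\ox,\ox^*)}(v).
\]
\end{Theorem}

\begin{proof}
Neither $N_\Gamma$ nor $K(\ox,\ox^*)$ depends on how $\Gamma$ is represented. By
Theorem~\ref{vertex}, it is enough to find a representation with $G$ twice
differentiable at $\ox$ and $G(\ox)=0$ for which \eqref{form} becomes
\eqref{tan}.

\medskip
{\bf Case~1:} $\Phi(\ox)=0$. Take $(G,C):=(\Phi,\Q)$. Since $N_\Q(0)=\Q^*$ and
$\cH(\ox;\lm)=0$, the two conditions are the same.

\medskip
{\bf Case~2:} $\Phi(\ox)\in\inte(\Q)$. Take $U\subset\Gamma$, $G:=0$ and
$C:=\R$. Then $\ox^*=0$, both multiplier sets are $\{0\}$, and both conditions
read $v^*\in N_{K(\ox,\ox^*)}(v)$.

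\medskip
{\bf Case~3:} $\os:=\Phi(\ox)\in\bd(\Q)\setminus\{0\}$. Take
\[
q(s):=\tfrac12\big(\|s_r\|^2-s_0^2\big),\qquad G:=q\circ\Phi,\qquad C:=\R_-,
\]
and shrink the neighborhood $U$ from MSCQ so that $\Phi_0>\os_0/2>0$ on $U$. If
$s_0>\os_0/2$, then $s\in\Q$ exactly when $q(s)\le 0$. For such $s$ outside
$\Q$, comparison with $(\|s_r\|,s_r)\in\Q$ gives
\[
\dist(s;\Q)\le\|s_r\|-s_0=\frac{2q(s)}{\|s_r\|+s_0}\le\frac{2q(s)}{\os_0}.
\]
Hence $(G,C)$ represents $\Gamma$ on $U$ with modulus $2\kappa/\os_0$.

Since $\nabla q(\os)=\widehat\Phi(\ox)\ne 0$, the map
$\tau\mapsto\lm:=\tau\widehat\Phi(\ox)$ is a bijection of $C^*=\R_+$ onto
$N_\Q(\os)$. Its inverse is $\tau=-\lm_0/\Phi_0(\ox)$. The chain rule gives
$\nabla G(\ox)^*\tau=\nabla\Phi(\ox)^*\lm$ and
\[
H_\tau=\tau\nabla^2G(\ox)
=\nabla^2\la\lm,\Phi\ra(\ox)+\tau\nabla\widehat\Phi(\ox)^*\nabla\Phi(\ox)
=\nabla^2\la\lm,\Phi\ra(\ox)+\cH(\ox;\lm).
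\]
Thus the bijection carries $M$ onto $\Lambda(\ox,\ox^*)$ and $M(v)$ onto
$\Lambda(\ox,\ox^*;v)$, and it turns \eqref{form} into \eqref{tan}.
\end{proof}

The proof also yields two known refinements; compare \cite[Corollary~5.2]{hms}
and \cite[Theorem~3.3]{gm19}.

\begin{Corollary}[\bf multiplier bound and proto-differentiability]\label{cor}
In the setting of Theorem~{\rm\ref{main}}, let
$(v,v^*)\in T_{\gph N_\Gamma}(\ox,\ox^*)$.

{\bf(i)} The multiplier in \eqref{tan} can be chosen with
$\|\lm\|\le\kappa\|\ox^*\|$.

{\bf(ii)} For every sequence $t_k\downarrow 0$ there are
$(v_k,v_k^*)\to(v,v^*)$ such that $\ox^*+t_kv_k^*\in N_\Gamma(\ox+t_kv_k)$ for
all $k$. In other words, $N_\Gamma$ is proto-differentiable at $\ox$ for
$\ox^*$.
\end{Corollary}

\begin{proof}
Assertion (i) is contained in Theorem~\ref{vertex}, except in Case~3 with
$\ox^*\ne 0$, where the modulus was changed. There the equation
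$\nabla G(\ox)^*\tau=\ox^*$ determines the scalar $\tau$, so
$\Lambda(\ox,\ox^*)$ is a singleton. By \eqref{rho2} we have
$\ox\in\Pi_\Gamma(\ox+\al\ox^*)$, and Lemma~\ref{mult} applied to $(\Phi,\Q)$
gives the bound.

For (ii), recall that the sequence $t_k$ in Step~2 was arbitrary. By Step~3,
every cluster point of the bounded sequence $w_k$ equals $v$. We can therefore
take $v_k:=w_k$ and $v_k^*:=(h-w_k)/\al$.
\end{proof}

\begin{Remark}[\bf products of second-order cones]
Suppose that $\Q=\Q_1\times\dots\times\Q_J$ is a product of second-order cones,
that $\Phi=(\Phi^1,\dots,\Phi^J)$, and that the joint system satisfies MSCQ at
$\ox$. Choose $(G^j,C_j)$ for each block according to Cases~1--3. For some $c>0$
we then have $\dist(\Phi^j(x);\Q_j)\le c\dist(G^j(x);C_j)$ near $\ox$, so
$G:=(G^1,\dots,G^J)$ and $C:=C_1\times\dots\times C_J$ represent $\Gamma$.
Theorem~\ref{vertex} gives \eqref{tan} with $\cH$ equal to the sum of the
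curvature terms of the blocks.
\end{Remark}

\begin{Remark}[\bf comparison with earlier proofs]\label{disc}
\

{\bf(i)} Step~1 and the quadratic reduction in Case~3 are taken from \cite{hms}.
Projection onto $\Gamma$ is used there as well, but the projected point is
\[
\ox+tv+\tfrac12t^2z+\al(\ox^*+tv^*),
\]
and the projection is estimated directly. The correction $z$ comes from an
approximate duality theorem \cite[Theorem~4.7]{hms}, which rests on a
classification of multiplier sets \cite[Proposition~4.1]{hms}. The estimate also
needs a description of $N_K$ \cite[Theorem~4.4]{hms}, a second-order sufficient
condition \cite[Proposition~4.8]{hms}, and a diagonal argument. Nonzero boundary
points are handled by quoting the polyhedral theorem. The proof in
\cite[Section~3]{gm19} follows a similar plan for general cones, again through
approximate duality. In Steps~2 and~3 we take $z=0$ and use none of these
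results.

{\bf(ii)} The approach of \cite{mms} is to prove that the indicator function of
$\Gamma$ is twice epi-differentiable and to compute its second subderivative,
using second-order tangent sets and conic duality. The result is transferred to
$DN_\Gamma$ by the proto-differentiability theorem for prox-regular functions
\cite[Theorem~13.40]{rw}, which depends on Attouch's theorem. Finally, the second
subderivative is subdifferentiated. For cone reducible systems this last stage
is shortened in \cite[Section~9]{mms} by a subdifferential formula for maximum
functions. The present proof needs none of these stages. Its only tools beyond
calculus and compactness are the elementary facts of convex analysis recalled in
Section~2.

{\bf(iii)} The principle behind Steps~2 and~3 is classical. It is the easy half
of Minty's theorem \cite{minty}: a monotone mapping $S$ with $I+\al S$ surjective
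has no proper monotone extension. The inequality in Step~3 reflects the fact
that a maximum of quadratic forms with bounded Hessians becomes convex when a
multiple of $\|\cdot\|^2$ is added; compare \cite[Theorem~10.33]{rw}. It is also
standard to identify cluster points of difference quotients of a projection
through a uniquely solvable limit problem. Haraux \cite{har} does so for
polyhedric sets. Christof and Wachsmuth \cite[Theorem~2.13]{cw} use this idea to
avoid Attouch's theorem, with twice epi-differentiability as a hypothesis. What
we add is the observation that, under MSCQ, Step~1 already supplies such a limit
problem. No second-order property of $\Gamma$ has to be established beforehand.
\end{Remark}

\section{Concluding Remarks}

The proof of Theorem~\ref{vertex} uses metric subregularity only through two
first-order facts: the description \eqref{crit} of the critical cone and the
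bounded multipliers of Lemma~\ref{mult}. The bound provides compactness in
Step~1, and it allows $\al$ to be fixed before the multiplier $\mu$ of Step~3 is
known. The shape of the Lorentz cone enters only in the choice of $(G,C)$ in
Section~4. The argument thus applies to any constraint set that has a twice
differentiable representation \eqref{rep} with $G(\ox)=0$. We have not treated
the parameter-dependent systems of \cite{gm19} or the general parabolically
regular sets of \cite{mms}.

\end{document}
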